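# Minimax Estimation of Lipschitz Autoencoders in Infinite Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoencoders with a Lipschitz encoder and a Lipschitz decoder are the stable nonlinear counterpart of principal component analysis (PCA). We ask whether, like PCA, they can be learned from arbitrary bounded data with a sample size independent of the ambient dimension. The benchmark is the best pair with an $m$-dimensional latent ball, a $1$-Lipschitz encoder and an $L$-Lipschitz decoder. No estimator confined to this class, or to any fixed larger Lipschitz class, can approach the benchmark. If the estimator may use a $K$-Lipschitz encoder and $L\gtrsim K^{1/2+1/m}$, the minimax excess risk from $n\ge L^m$ samples is
$$K^{-1/2}+(L^m/n)^{1/\max\{m,2\}},$$
up to constants in the first term and logarithms in the second. Thus accuracy $\varepsilon$ has a threshold at $K\asymp\varepsilon^{-2}$. Above it the sample size is dimension-free, and below it the sample size is exponential in the dimension.

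## 1 Introduction

Representing high dimensional data by a few latent variables is a basic step in many learning tasks. Autoencoders do this with an encoder and a decoder trained to reproduce the input [12]. They are used for images, for reduced models of partial differential equations [11], and for data in function spaces [5]. In these applications a small perturbation of the input should have a small effect on the code and on the reconstruction. This has led to autoencoders with controlled Lipschitz constants [1, 26]. The approximation power of such pairs is measured by the stable manifold widths of Cohen, DeVore, Petrova and Wojtaszczyk [6].

For linear autoencoders the statistical theory is well understood. PCA with $m$ components returns a $1$-Lipschitz pair, and its excess reconstruction error is $O(\sqrt{m/n})$ for every distribution on the unit ball of a Hilbert space [4, 23]. Guarantees for nonlinear autoencoders either depend on a network parametrization [8] or assume that the data lie near a regular manifold [16].

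A second line of work learns only the decoder and encodes by nearest point projection, which is in general discontinuous. Kégl et al. [14] obtained the rate $n^{-1/3}$ for curves of bounded length in $\mathbb R^d$. Narayanan and Mitter [20] and Fefferman, Mitter and Narayanan [9] obtained dimension-free bounds for manifolds, by replacing the manifold with a net and applying a bound for $k$-means. For Lipschitz decoders this method gives $(L^m/n)^{1/(m+2)}$ up to logarithms. The cost of replacing the optimal code by the output of a constrained encoder is known as the amortization gap [7]. Margossian and Blei [18] study when an unconstrained inference function can close it.

These results leave open whether Lipschitz autoencoders have a distribution-free, dimension-free guarantee like that of PCA. Uniform convergence does not provide one, because Lipschitz functions on an infinite dimensional ball shatter infinite sets. We answer the question with three contributions.

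1. We construct an estimator with excess risk $O(K^{-1/2})+\widetilde O((L^m/n)^{1/\max\{m,2\}})$. The first term bounds the amortization gap independently of the decoder and of the ambient dimension. The second improves the exponent $1/(m+2)$ for every $m$.
2. We prove matching lower bounds. The first term is necessary when $L\gtrsim K^{1/2+1/m}$, and it persists in $\mathbb R^d$ until $n$ is exponential in $d$.
3. We show that an unbounded latent space improves the first term by at most logarithmic factors when $L$ is large. No fixed increase of the latent dimension and of the Lipschitz constants makes the excess risk vanish.

Section 2 describes the problem and the estimator. Section 3 states the minimax bounds, and Section 4 treats unrestricted latent spaces. Section 5 proves the theorems, with the lemmas proved in the appendix. Section 6 concludes.

## 2 A framework for learning autoencoders

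### 2.1 Preliminaries

Let $\mathcal H$ be a real separable Hilbert space with closed unit ball $B$. The latent space is $Z=\{z\in\mathbb R^m:\|z\|\le1/2\}$, which has diameter one. For $K,L\ge1$, let $\mathcal D(L)$ be the set of $L$-Lipschitz maps $Z\to B$, and define
$$\mathcal F(m,K,L)=\{(E,D):\ E:\mathcal H\to Z\text{ is $K$-Lipschitz},\ D\in\mathcal D(L)\}.$$

Any pair $\mathcal H\to\mathbb R^m\to\mathcal H$ with $\mathrm{Lip}(E)\,\mathrm{Lip}(D)\le L/2$ can be brought into $\mathcal F(m,1,L)$. One translates and rescales the latent variable, and then projects onto $Z$ and $B$. This does not increase the reconstruction error at any point of $B$.

**Notations.** Positive constants $c,C$ depend only on $m$ and may change from line to line. We write $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$, and $\Pi_S$ for the projection onto a closed convex set $S$. A $\delta$-net is a maximal subset with pairwise distances at least $\delta$. We set
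$$\varepsilon_n=(L^m/n)^{1/\max\{m,2\}}.$$

### 2.2 Problem setup and a two-stage estimator

**Setting 1.** The data $x_1,\dots,x_n$ are i.i.d. from an unknown probability measure $\mu$ on $B$. An estimator $\mathcal A$ is a measurable, possibly randomized, map from the data to a pair $(\widehat E,\widehat D)$.

The risk of a pair, and the risk of a decoder with unconstrained encoding, are
$$\mathcal R_\mu(E,D)=\mathbb E_{x\sim\mu}\|x-D(E(x))\|^2,\qquad \mathcal R_\mu(D)=\mathbb E_{x\sim\mu}\min_{z}\|x-D(z)\|^2 .$$
Put $\mathcal R_\mu^*=\inf_{D\in\mathcal D(L)}\mathcal R_\mu(D)$. The worst-case excess risk of $\mathcal A$ is
$$\mathrm{Exc}_n(\mathcal A)=\sup_\mu\Big[\mathbb E\,\mathcal R_\mu(\widehat E,\widehat D)-\inf_{(E,D)\in\mathcal F(m,1,L)}\mathcal R_\mu(E,D)\Big].$$
The minimax risk $\mathfrak M_n(K,L)$ is its infimum over estimators with values in $\mathcal F(m,K,L)$. The case $K=1$ is proper learning.

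**Stage 1.** Choose $\widehat D$ minimizing $\frac1n\sum_i\min_z\|x_i-D(z)\|^2$ to within $1/n$, over a fixed countable subset of $\mathcal D(L)$ that is dense in the uniform norm.

**Stage 2.** Set $\ell(x,z)=\|x-\widehat D(z)\|^2/4$, and fix $J\ge1$ with $2^J\ge L\sqrt K$. Let $\mathcal N_0=\{0\}$ and let $\mathcal N_j$ be a $2^{-j}$-net of $Z$ for $j\ge1$. Give each $v\in\mathcal N_j$ a parent $\pi_j(v)\in\mathcal N_{j-1}$ within distance $2^{1-j}$. Write $z^{(j)}$ for the ancestor at level $j$ of $z\in\mathcal N_J$, and $T_j$ for the set of these ancestors.

Draw independent standard exponential variables $\xi_{j,v}$ for $j\in[J]$ and $v\in T_j$. With $\sigma_j=2^{1-j/3}/\sqrt{mK}$ and $\tau_j=2^{4-2j/3}/K$, define
$$q_{j,v}(x)=\min_{z\in\mathcal N_J:\,z^{(j)}=v}\Big[\ell(x,z)-\sum_{i=1}^J\sigma_i\xi_{i,z^{(i)}}\Big],\qquad \Delta_{j,v}=\min_{v'\in T_j\setminus\{v\}}q_{j,v'}-q_{j,v},$$
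where an empty minimum is $+\infty$. For $x\in B$, the encoder is
$$\widehat E(x)=\Pi_Z\Big(\sum_{j=1}^J\sum_{v\in T_j}w_{j,v}(x)\,(v-\pi_j(v))\Big),\qquad w_{j,v}=\min\{1,(\Delta_{j,v})_+/\tau_j\}.\tag{1}$$
It is extended to $\mathcal H$ by first applying $\Pi_B$. Stage 2 uses no further data.

## 3 Main results

### 3.1 Generalization error of the two-stage estimator

Our first theorem compares the estimator with all decoders in $\mathcal D(L)$, even when they are paired with discontinuous encoders.

**Theorem 1.** *In Setting 1, the two-stage estimator belongs to $\mathcal F(m,K,L)$ and satisfies*
$$\mathbb E\,\mathcal R_\mu(\widehat E,\widehat D)\le\mathcal R_\mu^*+300\sqrt{m/K}+C\varepsilon_n\log^{a_m}(3n),\tag{2}$$
*where $a_1=3/2$, $a_2=3$, and $a_m=1/m$ for $m\ge3$.*

The proof is in Section 5.2. The two error terms have different sources.

- The **encoding error** $300\sqrt{m/K}$ is the cost of making the encoder Lipschitz. It does not depend on $L$ or $n$.
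- The **decoder estimation error** is the last term. It does not depend on $K$.

### 3.2 Lower bounds

The benchmark itself uses a $1$-Lipschitz encoder, so one might expect the encoding error to disappear with enough data. The next theorem rules this out.

**Theorem 2.** *Suppose that $\dim\mathcal H=\infty$ and $n$ is arbitrary, or that $\mathcal H=\mathbb R^d$ with $d\ge d_0(m,K,L)$ and $n\le e^{d/300}$. If $L\ge CK^{1/2+1/m}$, then*
$$\mathfrak M_n(K,L)\ge cK^{-1/2}.$$
*For all $K,L\ge1$, one has $\mathfrak M_n(K,L)\ge cK^{-3/2}$.*

In the hard distributions, each data point carries high dimensional noise that a decoder cannot reproduce. The benchmark encoder can use this noise to recognize individual points. An estimator cannot do so for points it has not seen.

The decoder estimation error is also necessary, however large $K$ is.

**Theorem 3.** *If $\dim\mathcal H=\infty$ and $n\ge L^m$, then $\mathfrak M_n(K,L)\ge c\,\varepsilon_n$ for all $K,L\ge1$.*

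Sections 5.3 and 5.4 contain the proofs. Together the three theorems give the minimax rate.

**Corollary 1.** *If $\dim\mathcal H=\infty$, $n\ge L^m$ and $L\ge CK^{1/2+1/m}$, then*
$$c\,(K^{-1/2}+\varepsilon_n)\le\mathfrak M_n(K,L)\le C\big(K^{-1/2}+\varepsilon_n\log^{a_m}(3n)\big).$$

The table gives the sample size needed for a small excess risk $\varepsilon$. Its second row assumes $L\ge C\varepsilon^{-1-2/m}$.

| Encoder constant | $\mathcal H=\mathbb R^d$, $d$ large | $\dim\mathcal H=\infty$ |
|---|---|---|
| $K\ge C\varepsilon^{-2}$ | $\widetilde O(L^m\varepsilon^{-\max\{m,2\}})$ | $\widetilde\Theta(L^m\varepsilon^{-\max\{m,2\}})$ |
| $K\le c\varepsilon^{-2}$ | more than $e^{d/300}$ | no finite sample suffices |

## 4 Estimators with an unrestricted latent space

So far the estimator has used the latent ball of the benchmark. We now allow any maps $\widehat E:\mathcal H\to\mathbb R^{m'}$ and $\widehat D:\mathbb R^{m'}\to\mathcal H$, and constrain only the product of their Lipschitz constants. This product is at most $L$ for the benchmark and at most $KL$ for the estimator of Theorem 1.

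**Theorem 4.** *Let $\dim\mathcal H=\infty$ and $P\ge1$. Suppose that $\mathcal A$ always returns a pair with $\mathrm{Lip}(\widehat E)\,\mathrm{Lip}(\widehat D)\le P$. The following hold for every $n$.*

1. *If $m'=m$, $P=KL$ and $L\ge CK^{m+2}$, then $\mathrm{Exc}_n(\mathcal A)\ge cK^{-1/2}\log^{-9/2}(2K)$.*
2. *For all $m'$, $P$ and $L$, one has $\mathrm{Exc}_n(\mathcal A)\ge c\min\{1,L^2(5P)^{-2m'/m}\}$.*

The proof is in Section 5.5. For large $L$, part 1 shows that stability must deteriorate by a factor of nearly $\varepsilon^{-2}$, however this factor is divided between the two maps.

## 5 Proof of main results

### 5.1 Preliminaries

By comparing volumes, a $\delta$-separated subset of $\mathbb R^m$ has at most $(1+2r/\delta)^m$ points in any ball of radius $r$. A $\delta$-net of such a ball has at least $(r/\delta)^m$ points. In particular, $|\mathcal N_j|\le2^{(j+1)m}$.

Kirszbraun's theorem [3] states that a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. After projecting onto $Z$ or $B$, it gives two facts.

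- **(F1)** Any assignment of codes in $Z$ to points at mutual distance at least $1$ extends to a $1$-Lipschitz encoder.
- **(F2)** If $e_1,\dots,e_k$ are orthonormal, $0<\rho\le1$ and $k\le(L/(3\rho))^m$, then some $D\in\mathcal D(L)$ has every $\rho e_i$ in its image. To see this, use codes at mutual distance at least $3\rho/(2L)$.

For the lower bounds we work with the *gain*
$$G(x,w)=\|x\|^2-\|x-w\|^2=2\langle x,w\rangle-\|w\|^2,\qquad g_D(x)=\max_zG(x,D(z)).$$
A difference of risks is the negative of the corresponding difference of mean gains.

### 5.2 Proof of Theorem 1

We split the error as
$$\mathbb E\,\mathcal R_\mu(\widehat E,\widehat D)-\mathcal R^*_\mu=\underbrace{\mathbb E[\mathcal R_\mu(\widehat E,\widehat D)-\mathcal R_\mu(\widehat D)]}_{\rm I}+\underbrace{\mathbb E\,\mathcal R_\mu(\widehat D)-\mathcal R^*_\mu}_{\rm II}.$$

**Upper bound of I.** The following lemma applies to general losses and is proved in Appendix A.

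**Lemma 1.** *Let $X$ be a metric space and let $\ell:X\times Z\to[0,1]$ be $1$-Lipschitz in its first argument. The map (1) is always $K$-Lipschitz, and for every $x\in X$,*
$$\mathbb E_\xi\,\ell(x,\widehat E(x))\le\min_{z\in\mathcal N_J}\ell(x,z)+72\sqrt{m/K}.$$

On $B\times B$, the function $\|x-w\|^2$ is bounded by $4$ and is $4$-Lipschitz in each argument. So Lemma 1 applies with $X=B$. Replacing $\mathcal N_J$ by $Z$ changes the smallest squared error by at most $4L2^{-J}\le4/\sqrt K$. Hence ${\rm I}\le300\sqrt{m/K}$.

**Upper bound of II.** Let $f_D(x)=\min_z\|x-D(z)\|^2$. Let $N(\delta)$ be the largest $\delta$-covering number of $\{f_D:D\in\mathcal D(L)\}$ in the maximum norm on $n$ points of $B$. Appendix B proves the next bound.

**Lemma 2.** *For $0<\delta\le4$, one has $\log N(\delta)\le CL^m\delta^{-\max\{m,2\}}\log(3n)$, with an additional factor $\log^3(16/\delta)$ when $m=2$.*

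By Stage 1, II is at most $1/n+\mathbb E\sup_D[\mathcal R_\mu(D)-\frac1n\sum_if_D(x_i)]$. Symmetrization and the truncated Dudley integral [24] give, for any $\alpha\in(0,4]$,
$${\rm II}\le\frac1n+C\alpha+C\int_\alpha^4\sqrt{\frac{\log N(\delta)}{n}}\,d\delta .$$
Take $\alpha=n^{-1/2}$ for $m\le2$, and $\alpha=\min\{4,L(\log(3n)/n)^{1/m}\}$ for $m\ge3$. Lemma 2 then gives ${\rm II}\le C\varepsilon_n\log^{a_m}(3n)$, which proves (2). ∎

### 5.3 Proof of Theorem 2

We first show that competing with $1$-Lipschitz encoders is as hard as competing with arbitrary ones. We then give a distribution on which every $K$-Lipschitz encoder loses, whatever decoder it is paired with. For later use, both steps allow a latent ball $Z_R^{m'}\subset\mathbb R^{m'}$ of diameter $R\ge1$, centered at zero.

**Lemma 3.** *Let $V\subset\mathcal H$ be a finite dimensional subspace with $\dim V^\perp\ge p$. Let $\mathcal A$ return a $K$-Lipschitz encoder into $Z^{m'}_R$ and an $L'$-Lipschitz decoder into $B$. There is an estimator $(E',D')$ with the same constraints such that, for every distribution $\nu$ on $V\cap\frac12B$,*
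$$\mathbb E\,\mathcal R_\nu(E',D')-\mathcal R_\nu^*\le\mathrm{Exc}_n(\mathcal A)+6n^2e^{-p/54}+C\sqrt{m'\log(2RL'p)/p}.\tag{3}$$

**Lemma 4.** *Let $b\ge2$ be an integer, $\kappa\ge1$, $1\le R\le2^{b-1}$, and*
$$\Lambda\ge Cb^{m+21}R^m\kappa^{1/2+1/m}.\tag{4}$$
*There are a finite dimensional Euclidean space $V$, a distribution $\nu$ on its ball of radius $2\sqrt b$, and a $\Lambda$-Lipschitz map $D^*$ from $Z$ into its unit ball, with the following property. Every $\kappa$-Lipschitz $E:V\to Z_R^m$ and every $\Lambda$-Lipschitz $D:Z_R^m\to V$ satisfy*
$$\mathcal R_\nu(E,D)\ge\mathcal R_\nu(D^*)+c\,b^{-7/2}\kappa^{-1/2}.$$

These lemmas are proved in Appendices C and D.

Embed $V$ in $\mathcal H$ and multiply the data of Lemma 4 by $\rho\le1/(4\sqrt b)$. This gives a distribution $\nu_\rho$ on $V\cap\frac12B$. A pair $(E,D)$ with constants $(K,L)$ corresponds to the pair $(E(\rho\,\cdot),\Pi_VD/\rho)$ with constants $(\rho K,L/\rho)$. Therefore, if $\kappa\ge\rho K$ and $\Lambda=L/\rho$ satisfies (4), every such pair obeys
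$$\mathcal R_{\nu_\rho}(E,D)-\mathcal R_{\nu_\rho}^*\ge c\rho^2b^{-7/2}\kappa^{-1/2}.\tag{5}$$

Take $b=2$ and $R=1$.

- If $L\ge CK^{1/2+1/m}$, choose $\rho=1/6$ and $\kappa=K$. The right side of (5) is $cK^{-1/2}$.
- For general $L\ge1$, choose $\rho=c_1K^{-2/3}$ and $\kappa=K^{1/3}$. Then $\Lambda\ge\kappa^2/c_1$, so (4) holds for small $c_1$. The right side of (5) is $cK^{-3/2}$.

Now apply (3). If $\dim\mathcal H=\infty$, let $p\to\infty$. In $\mathbb R^d$, take $p=\lceil d/2\rceil$. For $n\le e^{d/300}$ we have $n^2e^{-p/54}\le e^{d/150-d/108}$. So the error terms in (3) are less than half the right side of (5) when $d\ge d_0$. ∎

### 5.4 Proof of Theorem 3

**The case $m\ge2$.** The benchmark will have a small correlation with each of many unseen points, as in lower bounds for misspecified regression [22].

Let $N=32^mn$, and take orthonormal vectors $e_{i,s}$ with $i\in[N]$ and $s\in[M]$. Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[M]$. Let $\mu$ be uniform on the points $e_{i,\omega_i}$. By (F1), the best total gain of the benchmark on these points is
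$$W^*=\sup_{D\in\mathcal D(L)}\sum_{i=1}^Ng_D(e_{i,\omega_i}).$$
For $n$ orthonormal vectors $e_i$, also define $W=\sup_{D\in\mathcal D(L)}\sum_{i=1}^ng_D(e_i)_+$. Neither quantity depends on which orthonormal vectors are used.

By (F2) with $\rho=LN^{-1/m}/3\le1$, we have $W^*\ge N(2\rho-\rho^2)\ge N\rho$.

We next show that $W^*\ge2W$. Split the points into $32^m$ groups of size $n$, and let $D_s$ nearly attain $W$ for group $s$. Put $\lambda=2^{-8}$. Choose $32^m$ centers $z_s$ in the ball of radius $1/4$, at mutual distance at least $2\lambda$. Define
$$D(z_s+\lambda z)=\tfrac\lambda2D_s(z),\qquad z\in Z,$$
and send one boundary point of $Z$ to $0$. Different pieces of this domain are at least $\lambda$ apart, and all values have norm at most $\lambda/2$. So $D$ is $L$-Lipschitz and extends to an element of $\mathcal D(L)$. Since $G(x,tw)\ge tG(x,w)$ for $t\in[0,1]$, and $0$ is in the image, we get $W^*\ge32^m2^{-9}W\ge2W$.

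The estimator has total gain at most $W$ on the points that occur in its sample. For any other index $i$, the variable $\omega_i$ is conditionally uniform given $\widehat D$. A $\delta$-net of $Z$ and Bessel's inequality give
$$\mathbb E\,g_{\widehat D}(e_{i,\omega_i})\le2L\delta+2\sqrt{(1+1/\delta)^m/M}.$$
Letting $M\to\infty$ and then $\delta\to0$, we obtain
$$\mathfrak M_n(K,L)\ge\frac{W^*-W}{N}\ge\frac\rho2=\frac{Ln^{-1/m}}{192}.$$

**The case $m=1$.** We perturb a distribution that has many optimal decoders, an approach used for quantizers in [2].

Let $k=\lceil L\rceil$, and let $V=V_1\oplus\dots\oplus V_k$ be an orthogonal sum of three dimensional spaces. Let $\varsigma_s$ be uniform on the sphere $S_s$ of radius $1/2$ in $V_s$, and put $\nu_0=\frac1k\sum_s\varsigma_s$. By projection and the Arzelà–Ascoli theorem, $\int g_D\,d\nu_0$ is maximized over $\mathcal D(L)$ by some $D_0$ with values in $V$. Denote the maximum by $G_0$, and write $g=g_{D_0}$. On $\frac12B$, every $g_D$ is $2$-Lipschitz with values in $[-2,1/4]$. Appendix E proves the following.

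**Lemma 5.** *One has $\frac1{3k}\sum_s\mathrm{Var}_{\varsigma_s}(g)\ge c_2$ for an absolute constant $c_2\in(0,1)$.*

On $S_s$, set $\psi_s=(g-\int g\,d\varsigma_s)/3$, so that $|\psi_s|\le1$. Let $O=\bigoplus_sO_s$, where the $O_s$ are independent uniform rotations of $V_s$. Let $\nu_O$ have density $1+\delta\psi_s(O_sy)$ on $S_s$ with respect to $\nu_0$, where $\delta=(c_2/8)\sqrt{k/n}\le1$.

By Lemma 5, the decoder $O^{-1}D_0$ has mean gain at least $G_0+c_2\delta$ under $\nu_O$. Any estimated decoder $D'\in\mathcal D(L)$ has mean gain at most
$$G_0+\frac\delta k\sum_sI_s,\qquad I_s=\int g_{D'}(y)\,\psi_s(O_sy)\,d\varsigma_s(y)\in[-2,2].$$

If the $s$-th perturbation is removed from the sampling distribution, then $D'$ is independent of $O_s$ and $\mathbb EI_s=0$. The Kullback–Leibler divergence between the two sample laws is at most $n\delta^2/k$. Pinsker's inequality therefore gives $\mathbb EI_s\le4\delta\sqrt{n/k}=c_2/2$ under the actual law.

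Thus $\mathbb E\,\mathcal R_{\nu_O}(D')-\mathcal R^*_{\nu_O}$ is at least $c_2\delta/2\ge c\sqrt{L/n}$ on average over $O$. Lemma 3 with $p\to\infty$ completes the proof. ∎

### 5.5 Proof of Theorem 4

For part 1, translate and rescale the latent variable so that $\widehat E(0)=0$, $\mathrm{Lip}(\widehat E)\le K$ and $\mathrm{Lip}(\widehat D)\le L$. Projecting onto $Z^m_{2K}$ and $B$ does not increase the risk. Take
$$R=2K,\qquad b=\lceil\log_2K\rceil+2,\qquad\rho=1/(4\sqrt b),\qquad\kappa=K.$$
Since $b^{m+21}\le C\sqrt K$, the assumption $L\ge CK^{m+2}$ implies (4). The claim follows from (5) and from (3) with $p\to\infty$.

For part 2, normalize in the same way to get a $1$-Lipschitz encoder into $Z_2^{m'}$ and a $P$-Lipschitz decoder. Set $k=\lceil2(5P)^{m'}\rceil$ and $\rho=\min\{1/2,L/(3k^{1/m})\}$. Let $\nu$ be uniform on $\rho e_1,\dots,\rho e_k$, with the $e_i$ orthonormal. By (F2), $\mathcal R_\nu^*=0$.

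For any admissible pair, the codes of these points lie in a ball of radius $\rho$. Points with reconstruction error below $\rho/4$ have codes at least $\rho/(2P)$ apart. There are at most $(1+4P)^{m'}\le k/2$ such points, so the risk is at least $\rho^2/32$. Lemma 3 with $p\to\infty$ gives the claim. ∎

## 6 Conclusion

Unlike PCA, Lipschitz autoencoders cannot be learned at a dimension-free rate without losing stability. The smallest encoder constant that gives accuracy $\varepsilon$ for every $L$ has order $\varepsilon^{-2}$. With this constant, the sample complexity is $L^m\varepsilon^{-\max\{m,2\}}$ up to logarithms.

Some finer questions remain. When $L$ is fixed and $K\to\infty$, we only locate the limiting excess risk between $K^{-3/2}$ and $K^{-1/2}$. We have not determined the logarithmic factors or the best dependence of the constants on $m$. We also make no claim that Stage 1 can be computed efficiently.

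# Appendix

## A Proof of Lemma 1

Exponential perturbations are a known way to separate a minimizer from its competitors [13, 19]. Random partitions at several scales are used for Lipschitz extension in [15]. Here the scales are taken in the latent space, which makes their costs summable.

**Step 1: the Lipschitz constant.** Let $x,x'$ be at distance $t$, and fix $j$. Each $q_{j,v}$ is $1$-Lipschitz, so each $w_{j,v}$ is $(2/\tau_j)$-Lipschitz. At any point, at most one weight at level $j$ is nonzero. If the nonzero weights at $x$ and $x'$ belong to different nodes $v$ and $v'$, then
$$\Delta_{j,v}(x)+\Delta_{j,v'}(x')\le q_{j,v'}(x)-q_{j,v}(x)+q_{j,v}(x')-q_{j,v'}(x')\le2t.$$
In all cases, therefore, $\sum_v|w_{j,v}(x)-w_{j,v}(x')|\le2t/\tau_j$. Hence
$$\mathrm{Lip}(\widehat E)\le\sum_{j\ge1}\frac{2^{2-j}}{\tau_j}=\frac K4\sum_{j\ge1}2^{-j/3}\le K.$$

**Step 2: the margins.** Fix $x$. Given all other variables, $\Delta_{j,v}(x)=\sigma_j\xi_{j,v}-t$ for some fixed $t$. The exponential tail gives
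$$\mathbb P(\Delta_{j,v}(x)\ge\tau_j)\ge e^{-\tau_j/\sigma_j}\,\mathbb P(\Delta_{j,v}(x)\ge0).$$
As $v$ varies, the events on the left are disjoint, and the events on the right cover the probability space. So some weight at level $j$ equals one, except with probability at most $\tau_j/\sigma_j$. This holds at all levels simultaneously, except with probability at most $\sum_j\tau_j/\sigma_j\le32\sqrt{m/K}$.

**Step 3: the loss.** On the event of Step 2, the nodes of weight one are the ancestors of the minimizer $z^*$ of the perturbed loss. The sum in (1) then telescopes to $z^*$. Since the perturbations are nonnegative,
$$\ell(x,z^*)\le\min_{z\in\mathcal N_J}\ell(x,z)+\sum_j\sigma_j\max_v\xi_{j,v}.$$
The maximum of $N$ independent standard exponentials has mean at most $1+\log N$. So the last sum has mean at most
$$\frac2{\sqrt{mK}}\sum_{j\ge1}2^{-j/3}\big(1+(j+1)m\log2\big)\le40\sqrt{m/K}.$$
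Outside the event of Step 2 the loss is at most one. Adding the two contributions proves the lemma. ∎

## B Proof of Lemma 2

Fix $n$ vectors $\tilde x_i$ of norm at most one. On these vectors, linear functionals of norm at most $r$ have an $\eta$-cover in the maximum norm of size at most $(2n+1)^{r^2/\eta^2}$. This is the perceptron argument [21, 25]. Given $\vartheta$ with $\|\vartheta\|\le r$, start from $w=0$. Whenever $|\langle\tilde x_i,\vartheta-w\rangle|>\eta$, add $\pm\eta\tilde x_i$ to $w$, with the sign of this inner product. Each step lowers $\|\vartheta-w\|^2$ by more than $\eta^2$, so there are at most $r^2/\eta^2$ steps.

Write
$$f_D(x)=\|x\|^2+\min_z\langle\tilde x,\phi(z)\rangle,\qquad\tilde x=(x,1)/\sqrt2,\qquad\phi=\sqrt2\,(-2D,\|D\|^2).$$
The map $\phi$ is bounded by $4$ and is $4L$-Lipschitz. Let $j_0=\lceil\log_2L\rceil$ and $p=\lceil\log_2(8/\delta)\rceil$. Restricting the minimum to $\mathcal N_{j_0+p}$ changes it by at most $\delta/2$.

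For $z$ in this net, $\phi(z)$ is the sum of $\phi(z^{(j_0)})$ and the increments of $\phi$ along the ancestors of $z$. At level $j_0+i$, for $0\le i\le p$, there are at most $(4L)^m2^{im}$ such summands, each of norm at most $8\cdot2^{-i}$. Cover each of them to accuracy $\eta_i$, where $\sum_i\eta_i\le\delta/2$. This gives
$$\log N(\delta)\le CL^m\log(3n)\sum_{i=0}^p2^{i(m-2)}\eta_i^{-2}.$$

- For $m=1$, take $\eta_i=c\delta2^{-i/4}$. The sum is at most $C\delta^{-2}$.
- For $m=2$, take $\eta_i=\delta/(2p+2)$. The sum is at most $C(p+1)^3\delta^{-2}$.
- For $m\ge3$, take $\eta_i=c\delta2^{-(p-i)/4}$. The sum is at most $C\delta^{-m}$. ∎

## C Proof of Lemma 3

We attach well separated tags to the data. Such points make a Lipschitz constraint vacuous, as in the shattering constructions of [17].

Let $u$ be uniform on $\{\pm\sqrt{3/(4p)}\}^p$, in a $p$-dimensional subspace of $V^\perp$. Let $\tilde\nu$ be the law of $y+u$ with $y\sim\nu$ independent of $u$. It is supported on $B$.

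Given $y_1,\dots,y_n$, draw independent tags $u_0,\dots,u_n$, and run $\mathcal A$ on the points $y_i+u_i$. Return $E'=\widehat E(\,\cdot+u_0)$ and $D'=\widehat D$. This estimator does not depend on $\nu$. Let $G'$ be its expected gain under $\nu$, and let $\widetilde G$ be the expected gain of $\mathcal A$ trained and tested on $\tilde\nu$.

**Step 1: the decoder gains little from the tag.** We have $G(y+u_0,w)=G(y,w)+2\langle u_0,w\rangle$. For $w\in B$, the variable $\langle u_0,w\rangle$ is sub-Gaussian with variance proxy $1/p$. Since $u_0$ is independent of $\widehat D$, a $(L'\sqrt p)^{-1}$-net of the latent ball gives
$$\widetilde G-G'\le2\,\mathbb E\max_z\langle u_0,\widehat D(z)\rangle\le\frac2{\sqrt p}+2\sqrt{\frac{2m'\log(1+RL'\sqrt p)}p}.\tag{6}$$

**Step 2: the benchmark can use the tag.** Let $\mu$ be the empirical measure of $M=\lceil e^{p/54}\rceil$ independent draws from $\tilde\nu$. By Hoeffding's inequality [10], two tags are at distance less than one with probability at most $e^{-p/18}$. So all $M$ points are at mutual distance at least one, except with probability at most $2e^{-p/54}$.

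Fix $D\in\mathcal D(L)$ with values in $V$, so that $g_D(y+u)=g_D(y)$. When the points are separated, (F1) gives a $1$-Lipschitz encoder that assigns each of them its optimal code. Otherwise the zero decoder has gain zero. Thus the best benchmark gain under $\mu$ has expectation at least $\int g_D\,d\nu-2e^{-p/54}$.

**Step 3: the estimator cannot use it.** Draw $n$ training indices and one test index from $[M]$. They are distinct except with probability at most $n^2/M$. Given that they are distinct, the corresponding points are i.i.d. from $\tilde\nu$. Gains lie in $[-3,1]$, so the expected gain of $\mathcal A$ under $\mu$ is at most $\widetilde G+4n^2/M$. Therefore
$$\int g_D\,d\nu-\widetilde G\le\mathrm{Exc}_n(\mathcal A)+6n^2e^{-p/54}.$$
Add (6) and take the supremum over $D$. Decoders with values in $V$ suffice, by projection. This proves (3). ∎

## D Proof of Lemma 4

The data lie on short paths, along which $b$ nearly tied reconstructions are optimal in turn. For most paths, a decoder cannot keep these reconstructions close together in the latent space. The encoder must then either omit one of them or spend time travelling between them.

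**Step 1: the distribution.** Let $c_0\le2^{-8}$ be a small constant to be fixed in Step 2. Set
$$k=\lfloor(\Lambda/3)^m/b\rfloor\ge c\Lambda^m/b,\qquad r=c_0b^{-5},\qquad\theta=\sqrt{r/(2\kappa)}\le1/(16b).$$
Let $V$ have an orthonormal basis $e_{a,i}$, with $a\in[b]$ and $i\in[k]$. Let $h_a(s)=\mathrm{dist}(s,\mathbb R\setminus[a-1,a])$ and $h=\sum_ah_a$.

Draw $\mathbf i=(i_1,\dots,i_b)$ uniformly from $[k]^b$ and, independently, $s$ uniformly from $[0,b]$. Let $\nu$ be the law of
$$y_{\mathbf i}(s)=\sum_{a=1}^b(1+\theta h_a(s))\,e_{a,i_a}.$$
Each path $y_{\mathbf i}$ is $\theta$-Lipschitz and has norm at most $2\sqrt b$.

By (F2), some $\Lambda$-Lipschitz $D^*$ has every $e_{a,i}$ in its image. Its gain is at least $1+2\theta h(s)$, which has mean $1+\theta/2$.

**Step 2: the latent geometry.** Fix $E$ and $D$, and write $Q=Z_R^m$. By projection we may assume $\|D\|\le2\sqrt b$. Put $\tau=1/(8b)$ and
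$$A_{a,i}=\{z\in Q:\langle e_{a,i},D(z)\rangle\ge\tau\}.$$
Call $\mathbf i$ *spread* if both of the following hold:

- (i) No point of $Q$ is within distance $r$ of all $b$ sets $A_{a,i_a}$.
- (ii) The union $\bigcup_aA_{a,i_a}$ can be covered by balls whose diameters sum to at most $r/2$.

We show that $\mathbf i$ is spread with probability at least $1/2$. Take a $\delta$-net of $Q$ with $\delta=\tau/(2\Lambda)$. By (4), $\delta\le r$. The net has at most $C(b\Lambda R)^m$ points. Say that a net point $v$ *carries* $(a,i)$ if $\langle e_{a,i},D(v)\rangle\ge\tau/2$. By Bessel's inequality, each net point carries at most $2^{10}b^3$ indices. Every point of $A_{a,i}$ is within $\delta$ of a net point carrying $(a,i)$.

For (i), fix a point of $Q$. At most $C(b\Lambda r)^m$ net points lie within $3r$ of it. So for each $a$, the fraction of $i\in[k]$ for which $A_{a,i}$ comes within $2r$ of this point is at most
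$$\beta=Cb^4(br)^m\le Cc_0^m.$$
The indices $i_a$ are independent. A union bound over an $r$-net of $Q$ shows that (i) fails with probability at most
$$(2R/r)^m\beta^b\le CR^mb^{m+4}\beta^{b-1}\le(Cc_0^m)^{b-1}.$$
The last inequality uses $R\le2^{b-1}$ and $b\le2^{b-1}$. The constant $C$ here does not depend on $c_0$, so we can fix $c_0$ to make this probability at most $1/4$.

For (ii), the expected number of net points carrying some $(a,i_a)$ is at most
$$C(b\Lambda R)^mb^3/k\le Cb^{m+4}R^m.$$
By Markov's inequality, with probability at least $3/4$ their $\delta$-balls have total diameter at most $Cb^{m+3}R^m/\Lambda$. This is at most $r/2$ by (4).

**Step 3: a code rarely serves two coordinates.** Define
$$\gamma(\mathbf i)=\max_{a\ne a'}\ \sup_{z\in A_{a,i_a}}\langle e_{a',i_{a'}},D(z)\rangle_+\le2\sqrt b,$$
where an empty supremum is zero. For $0<\eta\le2\sqrt b$, take a net of $Q$ at scale $\min\{\tau,\eta\}/(2\Lambda)$. It has at most $C(b^{3/2}\Lambda R/\eta)^m$ points.

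If $\gamma(\mathbf i)>\eta$, then at some net point the coordinate $(a,i_a)$ of $D$ is at least $\tau/2$ and the coordinate $(a',i_{a'})$ is at least $\eta/2$. Each net point has at most $Cb^4/\eta^2$ such pairs of coordinates. Each pair with $a\ne a'$ is selected by $\mathbf i$ with probability $k^{-2}$. Hence
$$\mathbb P(\gamma>\eta)\le(\eta_0/\eta)^{m+2},\qquad\eta_0^{m+2}=Cb^{6+3m/2}(R/\Lambda)^m.$$
Integrating gives $\mathbb E\gamma\le2\eta_0$. We have $\eta_0\le\theta/(96b^2)$ as soon as $\Lambda\ge Cb^{6+15/m}R\kappa^{1/2+1/m}$, which follows from (4). Therefore
$$3b\,\mathbb E\gamma\le\theta/(16b).\tag{7}$$

**Step 4: the gain along a path.** Fix $\mathbf i$. Write $z(s)=E(y_{\mathbf i}(s))$ and $\alpha_a=\langle e_{a,i_a},D(z(s))\rangle$. The gain at time $s$ satisfies
$$G(s)\le\sum_a\big[2(1+\theta h_a(s))\alpha_a-\alpha_a^2\big].$$
If $z(s)$ lies in none of the sets $A_{a,i_a}$, then $G(s)\le2\tau(b+\theta)\le1/2$. If $z(s)\in A_{a,i_a}$, then $G(s)\le(1+\theta h_a(s))^2+3b\gamma$. In both cases,
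$$G(s)\le U(s):=1+2\theta h(s)+\theta^2+3b\gamma .$$
For spread $\mathbf i$, we claim that
$$\int_0^b(U-G)\,ds\ge\theta/2.\tag{8}$$

Suppose first that $z(\cdot)$ never visits some $A_{a,i_a}$. On $[a-1,a]$ all the other functions $h_{a'}$ vanish, so $G\le1+3b\gamma$ there. The integral in (8) is then at least $2\theta\int h_a=\theta/2$.

Suppose instead that all $b$ sets are visited. The function $f(s)=\|z(s)-z(0)\|$ is $\kappa\theta$-Lipschitz, and by (i) it takes every value in $[0,r]$. By (ii), the values it takes while $z(s)\in\bigcup_aA_{a,i_a}$ have measure at most $r/2$. The remaining times therefore have measure at least $r/(2\kappa\theta)=\theta$. At those times $U-G\ge1/2$, which proves (8).

Finally, average over $s$ and $\mathbf i$. By Step 2, (7), (8) and $\theta\le1/(16b)$, the mean gain of $(E,D)$ is at most
$$1+\frac\theta2+\theta^2+3b\,\mathbb E\gamma-\frac\theta{4b}\le1+\frac\theta2-\frac\theta{8b}.$$
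This falls short of the mean gain of $D^*$ by at least $\theta/(8b)=c\,b^{-7/2}\kappa^{-1/2}$. ∎
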